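\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde O}

\title{How many communities can a finite\\ Tiebout economy sustain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the continuum free-mobility model of Savvateev, Sorokin and Weber (2018), any number of public good providers can be active in equilibrium. We find, up to constant factors, how much of this survives with finitely many agents. The setting is their benchmark of Euclidean distance costs and equally shared fixed costs, on a cube of dimension $k\ge2$. If the fixed costs of $M$ providers are independent and uniform on $[g,2g]$, then for any given finite population, with high probability, every pure equilibrium has $O((M/g)^{k/(2k+1)})$ communities. Some economies attain this order. If $N$ agents are sampled from a density bounded away from zero and infinity, then with high probability every pure Nash equilibrium has $O((\log N/g)^{k/(k+1)})$ communities, however the locations and the costs in $[g,2g]$ are chosen. For the uniform density and fixed $g$ this order is attained, even with equal costs. When costs and agents are both random, $\log N$ can be replaced by $\log\min(M,N)$ in the upper bound.
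\end{abstract}

\section{Introduction}

Models of local public goods in the tradition of Tiebout (1956) often have a continuum of agents, and their conclusions are read as statements about large finite populations. Savvateev, Sorokin and Weber (2018), henceforth SSW, prove a strong conclusion of this kind. If indifferent agents have measure zero and very small communities are very expensive, then for any finite list of providers there is an equilibrium in which all of them are active. Free mobility therefore puts no limit on fragmentation, or on the money spent on duplicated fixed costs.

This paper asks how far that theorem extends to finite populations. We work in the benchmark example of SSW, where an agent pays her distance to the provider plus an equal share of a fixed cost of order $g$. Types lie in a cube of dimension $k\geq 2$. The efficient number of communities is of order $n^*=g^{-k/(k+1)}$.

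There are two separate obstacles. The first is that an agent cannot be split between communities. Fix any finite population, of any size, and draw the fixed costs at random from $[g,2g]$. Once $n$ exceeds a constant multiple of $n^*$, the probability that $n$ given providers can be the active ones is exponentially small in $n$. Out of $M$ providers, only $O((M/g)^{k/(2k+1)})$ can be active together. For large $M$ this is less than $\sqrt M$, and the order is best possible.

The second obstacle is that a migrant lowers the tax in the community she joins. A Nash equilibrium thus needs an uninhabited strip along every border. In a sample of $N$ agents the strips have width proportional to $1/N$, so the expected number of agents in them does not vanish as $N$ grows. For densities bounded away from zero and infinity, we show that the number of communities is at most of order $n^*(\log N)^{k/(k+1)}$. This holds even if the providers are placed after the population is observed. Our main construction shows that, for the uniform density, providers with identical costs can be placed so as to reach this order.

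These results concern exact equilibria in pure strategies. For many providers with equal costs we also find, up to a constant factor, the tolerance that restores the SSW theorem. It is $gn^2/N$.

\subsection*{Literature Review}

The finite game below has a potential (Rosenthal, 1973), so it has a pure Nash equilibrium. Konishi, Le Breton and Weber (1997) and Hollard (2000) give existence results for related group formation games. These results do not prescribe the number of non-empty groups. Hansen and Telelis (2008) study the finite cost sharing game on metric networks, and bound its price of stability and the inefficiency of its approximate strong equilibria. On a line with a continuum of agents, Alesina and Spolaore (1997) limit the number of countries through a stability requirement. SSW consider deviations by small groups for a similar purpose. Our bounds use individual deviations only.

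The closest earlier work on the passage to finite populations is by Nutz, San Martin and Tan (2020). In a game where each player either stops or continues, they show that certain equilibria of the continuum game are not limits of equilibria of sampled finite games. Rosinberg, Tarjus and P\'erez-Reche (2008) make a related calculation for the mean-field random-field Ising model. So it is known that a continuum equilibrium may lack a finite counterpart. Those papers treat a binary choice. Here the number of alternatives grows, all equilibria are bounded at once, and the providers may adapt to the sample. We know of no earlier bounds of this kind on the number of communities.

We borrow three further ideas. Random perturbation of otherwise arbitrary data is the approach of smoothed analysis (Spielman and Teng, 2004). One of our examples uses the Lipschitz percolation theorem of Dirr et al.\ (2010). Approximate pure equilibria of large finite games go back at least to Rashid (1983); our version keeps every community non-empty and has a matching lower bound.

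\subsection*{Model Description and Results Preview}

There are $N$ agents and $M$ providers, and each agent joins one provider. We use two genericity assumptions, separately and together: fixed costs are drawn at random, or agents are. The table lists the resulting upper bounds on the number of communities, up to constant factors. The last three hold with high probability.

\begin{center}
\begin{tabular}{lll}
\hline
Population & Fixed costs in $[g,2g]$ & Communities\\
\hline
continuum (SSW) & arbitrary & $M$\\
finite, arbitrary & random & $(M/g)^{k/(2k+1)}$\\
finite, sampled & arbitrary & $(\log N/g)^{k/(k+1)}$\\
finite, sampled & random & $(\log\min(M,N)/g)^{k/(k+1)}$\\
\hline
\end{tabular}
\end{center}

The second bound is attained by a clustered population, and the third by a uniform sample. The fourth is attained by a uniform sample when $M\geq N^{2k+3}$.

Section 2 treats arbitrary populations and Section 3 sampled ones. Section 4 discusses efficiency and approximate equilibria. The proofs are in the Appendix.

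\section{Basic model}

Let $X=[0,1]^k$ with $k\ge2$, and fix $g\in(0,1]$. Agents $t=1,\dots,N$ have types $a_t\in X$ and mass $1/N$ each. Provider $i=1,\dots,M$ has a location $x_i\in X$ and a fixed cost $g_i\in[g,2g]$. A \emph{partition} $I$ assigns every agent to a provider. Let $s_i$ be the number of agents assigned to $i$, and let $m_i=s_i/N$. Provider $i$ is \emph{active}, and its members form a \emph{community}, if $s_i\ge1$. Its tax and its cost to type $y$ are then
\[
p_i=\frac{g_i}{m_i},\qquad c_i(y)=\|y-x_i\|+p_i ,
\]
where $\|\cdot\|$ is the Euclidean norm.

\begin{definition}
A partition is a \emph{price-taking equilibrium} if
\begin{equation}\label{pt}
c_{I(t)}(a_t)\le c_j(a_t)\qquad\text{for all $t$ and all active $j$.}
\end{equation}
It is a \emph{Nash equilibrium} if $c_{I(t)}(a_t)\le\|a_t-x_j\|+g_jN/(s_j+1)$ for all $t$ and all $j\ne I(t)$.
\end{definition}

For active destinations the Nash condition reads
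\begin{equation}\label{nash}
c_{I(t)}(a_t)+\frac{p_j}{s_j+1}\le c_j(a_t)\qquad\text{for all $t$ and all active $j\ne I(t)$.}
\end{equation}
Hence every Nash equilibrium is price-taking. With a continuum of agents the two notions coincide. If those agents have a density and the locations are distinct, Theorem~1 of SSW gives an equilibrium with all $M$ providers active, for every vector of fixed costs.

Below, $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $k$ and, where it is assumed, on the density bound $\lambda$ of Section~3. In limits, $g$ is held fixed.

\begin{assumption}\label{G}
The locations are given, and the fixed costs are independent and uniform on $[g,2g]$.
\end{assumption}

\begin{theorem}\label{generic}
Fix any finite population and let Assumption \ref{G} hold.
\begin{enumerate}
\item[(a)] A given set of $n\ge2$ providers is the active set of some price-taking equilibrium with probability at most
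\[
\left(\frac{C}{g\,n^{1+1/k}}\right)^{n-1}.
\]
\item[(b)] With probability tending to one as $M\to\infty$, uniformly over populations and locations, every price-taking equilibrium has at most $C(M/g)^{k/(2k+1)}$ communities.
\end{enumerate}
\end{theorem}

Neither bound involves $N$. For two providers, the proof shows that both can be active with probability at most $2\|x_1-x_2\|/g$. In the continuum this probability is one.

The reason is a comparison of volumes. Taxes of two communities cannot differ by more than the distance between their providers, so the admissible tax vectors fill a small set. In the continuum, small changes in taxes move many agents, and this small set generates every vector of revenues $p_im_i$. In a finite population the shares $m_i$ are piecewise constant. Revenues then jump, and skip most vectors of fixed costs.

\begin{theorem}\label{cluster}
For every $M$ there are locations and a finite population such that, under Assumption \ref{G}, a Nash equilibrium with at least $\kappa(M/g)^{k/(2k+1)}$ communities exists with probability tending to one as $M\to\infty$.
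\end{theorem}

\section{Sampled model}

Theorem \ref{generic} leaves out special cost vectors, among them the equal costs of the SSW benchmark. It also leaves out providers who adapt to the population. We now cover both, by letting the population be random.

\begin{assumption}\label{S}
The types $a_1,\dots,a_N$, $N\ge2$, are independent draws from a density $f$ on $X$ with $1/\lambda\le f\le\lambda$.
\end{assumption}

\begin{theorem}\label{upper}
Under Assumption \ref{S}, the following holds with probability at least $1-1/N$. For all $M$, all locations in $X$ and all fixed costs in $[g,2g]$, every Nash equilibrium has at most
\[
C\left(\frac{\log N}{g}\right)^{k/(k+1)}
\]
communities.
\end{theorem}

Locations and costs are quantified inside the event. The theorem therefore covers any rule by which providers choose them, such as the median rule, as long as a migrant takes those choices as given.

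To see the exponent, think of $n$ equal cubes. By \eqref{nash}, a strip of width about $gn^2/N$ along each border must be empty. The borders have total area about $n^{1/k}$, so this has probability about $\exp(-gn^{2+1/k})$. The providers have $N^{O(n)}$ distinguishable configurations to try. Their attempts can make up for the small probability only if $gn^{1+1/k}=O(\log N)$. The next theorem shows that they do make up for it, up to a constant factor in this range.

\begin{theorem}\label{lower}
Let the types be independent and uniform on $X$, and let all fixed costs equal $g$. With probability tending to one as $N\to\infty$, one can place
\[
n\ge\kappa\left(\frac{\log N}{g}\right)^{k/(k+1)}
\]
providers so that all of them are active in a Nash equilibrium. In this equilibrium every community has $(1+o(1))N/n$ members, and every move raises the mover's cost by at least $gn^2/N$.
\end{theorem}

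The difficulty is that taxes are determined by headcounts. Shifting one border into a gap in the sample changes the headcounts, hence the taxes, hence the other borders. We first reveal the types only approximately. For each small displacement of a grid of providers we balance the taxes against the approximate types. We then reveal the exact types, and show that for some displacement all the strips are empty.

Under both assumptions, only a logarithmic number of providers can be active, however large the population is.

\begin{theorem}\label{both}
Let Assumptions \ref{G} and \ref{S} hold, with costs independent of types and $M\ge2$.
\begin{enumerate}
\item[(a)] With probability at least $1-1/\min(M,N)$, every Nash equilibrium has at most $C(\log\min(M,N)/g)^{k/(k+1)}$ communities.
\item[(b)] If $f$ is uniform and $M\ge N^{2k+3}$, there are locations, not depending on the sample, for which a Nash equilibrium with at least $\kappa(\log N/g)^{k/(k+1)}$ communities exists with probability tending to one as $N\to\infty$.
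\end{enumerate}
\end{theorem}

Taking $N=\lfloor M^{1/(2k+3)}\rfloor$ in (b) shows that $(\log M/g)^{k/(k+1)}$ is the best order for a bound that is valid for all $N$.

\section{Efficiency and Approximation}

For a density as in Assumption \ref{S}, the least average distance to $n$ locations is of order $n^{-1/k}$. A grid achieves this order, and $n$ balls of radius $\kappa n^{-1/k}$ cover less than half of the population. Fixed costs per head are of order $gn$. The sum is minimized at $n$ of order $n^*=g^{-k/(k+1)}$.

In the continuum the ratio $n/n^*$ can be arbitrarily large in equilibrium. By Theorems \ref{upper} and \ref{lower}, its worst value in a large uniform sample is of order $(\log N)^{k/(k+1)}$. Exceeding the efficient number of communities by a large factor $K$ thus takes a population of at least $\exp(\kappa K^{1+1/k})$. This limits over-provision only. An equilibrium may still have too few communities.

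We next measure how far from equilibrium a more fragmented partition must be.

\begin{definition}
The \emph{regret} of a partition is the largest amount that one agent can save by moving, counting her own effect on the tax at her destination.
\end{definition}

\begin{theorem}\label{approx}
Let there be $n$ providers with fixed cost $g$, where $gn\ge4\sqrt k$ and $N\ge6n$.
\begin{enumerate}
\item[(a)] For every population and all locations, some partition with all providers active has regret at most $12gn^2/N$.
\item[(b)] Let Assumption \ref{S} hold and let $n>C(\log N/g)^{k/(k+1)}$. With probability at least $1-1/N$, for all locations, every partition with all providers active has regret greater than $gn^2/(64N)$.
\end{enumerate}
\end{theorem}

Minimizing the potential gives an exact equilibrium, but may empty some communities. For part (a) we minimize it over partitions with given headcounts and then \emph{maximize} over the headcounts.

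\section{Discussion}

The existence of an equilibrium for any number of active providers depends on the continuum, and increasing the population restores it very slowly or not at all. With random costs, a fixed long list of providers is unlikely to be fully active at any population size. With providers tailored to a sample, the attainable number grows only as a power of $\log N$. The gains that upset a more fragmented partition can be as small as $gn^2/N$, so moving costs of that order recover the conclusion of SSW in the setting of Theorem~\ref{approx}.

We have not found the sharp constants. We also leave open whether the order $(\log M/g)^{k/(k+1)}$ in Theorem \ref{both} is attained when $N$ exceeds every power of $M$.

\section*{Appendix}

For a subset of a Euclidean space, $|\cdot|$ is its volume. We write $R=gn^{1+1/k}$.

\subsection*{Proof of Theorem \ref{generic}}

Number the given providers $1,\dots,n$. For a partition $I$ with this active set and shares $m_i$, let $Q_I$ be the set of $p\in\R^n$ such that $p_im_i\in[g,2g]$ for all $i$ and \eqref{pt} holds with taxes $p$. Let $Q_I^*\subset Q_I$ be the part where \eqref{nash} holds. Put
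\[
\Omega=\Big\{p\in(0,\infty)^n:\ |p_i-p_j|\le\|x_i-x_j\|\ \ \forall i,j,\quad \min_ip_i\le2gn,\quad \sum_i\frac1{p_i}\le\frac1g\Big\}.
\]

\begin{claim}\label{vol}
The sets $Q_I$ lie in $\Omega$ and overlap in null sets. Moreover, $|\Omega|\le2gn\,(Cn^{-1/k})^{n-1}$.
\end{claim}

\begin{proof}
Applying \eqref{pt} to a member of $i$ gives $p_i-p_j\le\|x_i-x_j\|$. The largest community has tax at most $2gn$, and $\sum_i1/p_i\le\sum_im_i/g=1/g$. If $I(t)\ne I'(t)$, then on $Q_I\cap Q_{I'}$ agent $t$ is indifferent between two providers, which confines $p$ to a hyperplane.

Among any $j\ge2$ points of $X$, two are within distance $Cj^{-1/k}$. Join two such locations, discard one of them, and repeat. This gives a spanning tree with edge lengths at most $Cj^{-1/k}$, $j=2,\dots,n$. Passing from $p$ to $p_1$ and the $n-1$ differences along the tree preserves volume. Given the differences, the condition $0<\min_ip_i\le2gn$ confines $p_1$ to an interval of length $2gn$. So $|\Omega|\le2gn(2C)^{n-1}(n!)^{-1/k}$, and $n!\ge(n/e)^{n-1}$.
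\end{proof}

For a fixed $I$, the random vector $(g_i/m_i)_{i\le n}$ has density at most $\prod_i(m_i/g)\le(gn)^{-n}$. Summing over $I$, a price-taking equilibrium with this active set exists with probability at most $(gn)^{-n}|\Omega|\le2(C/R)^{n-1}$. This proves (a). For later use, the same argument gives
\begin{equation}\label{count}
\Pr(\text{some Nash equilibrium has this active set})\le(gn)^{-n}\Big|\bigcup_IQ_I^*\Big|.
\end{equation}

There are at most $(eM/n)^n\le2M(eM/n)^{n-1}$ sets of $n\geq2$ providers. By (a), an equilibrium with $n$ communities exists with probability at most $2M(CM/(gn^{2+1/k}))^{n-1}$. For $n\ge n_0=C'(M/g)^{k/(2k+1)}$, with $C'$ large, this is at most $2M\cdot2^{1-n}$. The sum over $n\ge n_0$ is at most $8M2^{-n_0}$, which tends to zero. This proves (b). \qed

\subsection*{Proof of Theorem \ref{cluster}}

We use the following result.

\begin{lemma}[Dirr et al., 2010, Theorem 1]\label{lip}
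Let the points of $\Z^k\times\Z$ be open independently, with a common probability greater than $1-(2k+2)^{-2}$. Almost surely there is a function $H:\Z^k\to\{1,2,\dots\}$ such that every $(v,H(v))$ is open and $|H(u)-H(v)|\le\|u-v\|_1$. It can be chosen so that $\Pr(H(v)>j)\le A\nu^j$ for all $v$ and $j\geq0$, where $A<\infty$ and $\nu<1$ depend only on $k$ and the common probability.
\end{lemma}

Fix $\tau$ with $e^{-\tau}<(2k+2)^{-2}$. Let $q$ be the largest integer such that $n=q^k$ satisfies $16\sqrt k\,\tau gn^{2+1/k}\le M$. For large $M$ we have $n\ge\kappa(M/g)^{k/(2k+1)}$. Divide $X$ into $n$ equal cubes with centres $z_v$, $v\in\{1,\dots,q\}^k$. Take $N=8n^3$. At each $z_v$ put $N/n$ agents and at least $\lfloor M/n\rfloor$ providers.

Let $h=1/(4\sqrt k\,qn)$, so that $M/n\ge4\tau g/h$ and $g/h\ge gn$. At each centre inspect an independent Poisson number of providers, with mean $\tau g/h$. With probability tending to one, every centre has enough providers for this. For $1\le j\le g/h$, call $(v,j)$ open if an inspected provider at $z_v$ has fixed cost in $(g+(j-1)h,\,g+jh]$. With an unlimited supply of providers these events are independent, each with probability $1-e^{-\tau}$. Give the other points of $\Z^k\times\Z$ independent states with the same probability.

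By Lemma \ref{lip}, $H(v)\le g/h$ at all $n$ centres, except with probability $nA\nu^{\lfloor g/h\rfloor}\to0$. Assign the agents at $z_v$ to a provider that makes $(v,H(v))$ open. For $u\ne v$ the taxes satisfy
\[
|p_u-p_v|\le nh(\|u-v\|_1+1)\le2\sqrt k\,nh\|u-v\|=\tfrac12\|z_u-z_v\|.
\]
A move to another community thus raises an agent's cost by at least $1/(2q)-2gn^2/N\ge1/(4q)$. An inactive provider would charge her at least $gN$, while she now pays at most $2gn$. So this is a Nash equilibrium. The margins also allow the locations to be made distinct. \qed

\subsection*{Proof of Theorem \ref{upper}}

Let $n\ge2$, $x\in X^n$, and $p\in(0,\infty)^n$ with $\sum_i1/p_i\le1/g$. With $c_i(y)=\|y-x_i\|+p_i$, define
\[
r_i=\frac{p_i^2}{16gN},\qquad K_i=\{y\in X:\ c_i(y)+r_j\le c_j(y)\ \text{ for all }j\ne i\}.
\]
Let $\mathcal E(x,p)$ be the event that every agent lies in some $K_i$ and that each $K_i$ contains at least $gN/p_i$ agents.

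\begin{claim}\label{moat}
$\Pr(\mathcal E(x,p))\le e^{-\kappa nR}$.
\end{claim}

\begin{proof}
We may assume that all $K_i$ are non-empty. The function $c_j-c_i$ is $2$-Lipschitz, is at least $r_j$ on $K_i$, and is at most $-r_i$ on $K_j$. Hence $\operatorname{dist}(K_i,K_j)\ge(r_i+r_j)/2$. In particular $r_i\le2\sqrt k$, and the sets
\[
K_i^+=\{y\in X:\operatorname{dist}(y,K_i)<r_i/2\}
\]
are disjoint. Let $\mathcal T$ index the $\lceil n/2\rceil$ of them with the smallest volumes. For $i\in\mathcal T$,
\[
\kappa r_i^k\le|K_i^+|\le\frac1{\lfloor n/2\rfloor+1}\le\min\Big(\frac12,\frac2n\Big),
\]
so $r_in^{1/k}\le C$.

By the relative isoperimetric inequality, a subset of $X$ of volume $V\le1/2$ has perimeter at least $\kappa V^{1-1/k}$ in the interior of $X$. Apply this to the sublevel sets of $\operatorname{dist}(\cdot,K_i)$. The coarea formula gives, for $i\in\mathcal T$,
\[
|K_i^+\setminus K_i|\ge\kappa r_i|K_i|^{1-1/k}\ge\kappa r_in^{1/k}|K_i|.
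\]
Thus an agent conditioned to lie in $K_i^+$ lies in $K_i$ with probability at most $(1+\kappa r_in^{1/k})^{-1}\le\exp(-\kappa' r_in^{1/k})$.

Condition on which set $K_i^+$, if any, contains each agent. For $\mathcal E(x,p)$ to occur, $K_i^+$ must contain at least $gN/p_i$ agents, and all of them must lie in $K_i$. By independence,
\[
\Pr(\mathcal E(x,p))\le\exp\Big(-\kappa' n^{1/k}\sum_{i\in\mathcal T}r_i\frac{gN}{p_i}\Big)=\exp\Big(-\frac{\kappa'}{16}n^{1/k}\sum_{i\in\mathcal T}p_i\Big).
\]
Finally, $\sum_{i\in\mathcal T}p_i\ge(n/2)^2/\sum_ip_i^{-1}\ge gn^2/4$ by the Cauchy--Schwarz inequality.
\end{proof}

If $g<N^{-2}$, the bound of the theorem exceeds $N$. So let $g\ge N^{-2}$. In any partition with $n$ communities and costs in $[g,2g]$,
\begin{equation}\label{basic}
g\le p_i\le2gN,\qquad\sum_i\frac1{p_i}\le\frac1g,\qquad s_i\ge\frac{gN}{p_i},\qquad\frac{p_i}{s_i+1}\ge\frac{p_i}{2s_i}\ge4r_i.
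\end{equation}
We rule out, for large $n$, even the following weakening of \eqref{nash}:
\begin{equation}\label{weak}
c_{I(t)}(a_t)+3r_j\le c_j(a_t)\qquad\text{for all $t$ and all active $j\ne I(t)$.}
\end{equation}

Let $\eta=g/(48N)$, so that $3\eta\le r_j$ for all $j$. Move each $x_i$ to a point $x_i'$ of a fixed $\eta$-net of $X$, and round each $p_i$ up to a multiple $p_i'$ of $\eta$. Cost differences change by at most $3\eta$, and each $r_j$ at most doubles. Rounding up preserves the two middle inequalities in \eqref{basic}. Hence \eqref{weak} implies $\mathcal E(x',p')$.

There are at most $N^{Cn}$ pairs $(x',p')$. By Claim \ref{moat}, the probability that \eqref{weak} holds for some providers and some partition with $n$ communities is at most $N^{Cn}e^{-\kappa nR}$. This is at most $N^{-n}$ when $R\ge C'\log N$, and $\sum_{n\ge2}N^{-n}\le1/N$. \qed

\subsection*{Proof of Theorem \ref{lower}}

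\paragraph{Notation.} We use two small constants that depend only on $k$. The constant $\delta$ is fixed at the end of the proof, and $\beta$ is chosen in terms of $\delta$ in Claim \ref{sample}. Put
\[
q=\big\lfloor(\beta\log N/g)^{1/(k+1)}\big\rfloor,\qquad n=q^k,\qquad\ell=1/q,\qquad\gamma=gn^2/N.
\]
Then $q\to\infty$, $n=o(\log N)$ and $N\gamma\ell^{k-1}=R\le\beta\log N$. All statements are for sufficiently large $N$. We write $\tO(w)$ for a quantity bounded by $w(\log N)^C$. Thus $n$ and $1/\ell$ are $\tO(1)$.

Divide $X$ into closed cubes $X_v$ of side $\ell$ with centres $z_v$, $v\in\{1,\dots,q\}^k$. Distinct $u,v$ are \emph{neighbours} if their cubes meet, and \emph{adjacent} if the cubes share a facet. For neighbours, the \emph{zone} $Z_{uv}$ is the set of points of $X$ within $N^{-1/6}$ of $X_u\cap X_v$ in the maximum norm. It is convex.

A \emph{configuration} is a pair $\theta=(\xi,\pi)\in\R^{kn}\times\R^n$ with $\|\theta\|_\infty\le N^{-1/5}$. It defines
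\[
x_v=z_v+\xi_v,\qquad c_v^\theta(y)=\|y-x_v\|+\pi_v,\qquad\omega_v(y)=\frac{y-x_v}{\|y-x_v\|}.
\]
Let $S_v(\theta)$ be the set of $y\in X$ at which $c^\theta_v$ is the least of these costs. The $\pi_v$ will represent taxes up to a common constant. The coordinate vectors of $\R^k$ are $e_1,\dots,e_k$.

\begin{claim}\label{geom}
Every configuration has the following properties.
\begin{enumerate}
\item[(i)] If $u\ne v$ and both $c_u^\theta(y)$ and $c_v^\theta(y)$ are within $N^{-1/5}$ of the least cost at $y\in X$, then $u,v$ are neighbours and $y\in Z_{uv}$.
\item[(ii)] Let $u,v$ be neighbours with $v_d=u_d+1$, and let $y$ be within $\ell/10$ of $X_u\cap X_v$ in the maximum norm. Then the distances from $y$ to $x_u$ and $x_v$ lie in $[\ell/3,\sqrt k\,\ell]$, and
\[
\omega_u(y)\cdot e_d\ge\frac1{3\sqrt k},\qquad\omega_v(y)\cdot e_d\le-\frac1{3\sqrt k},\qquad1-\omega_u(y)\cdot\omega_v(y)\ge\frac2{9k}.
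\]
The set of such $y$ with $|c_u^\theta(y)-c_v^\theta(y)|\le w$ has volume at most $Cw\ell^{k-1}$.
\item[(iii)] We have $|S_v(\theta)|=1/n+(B\xi)_v-\sigma(L\pi)_v+\tO(\|\theta\|_\infty^2)$. Here $\sigma\in[\ell^{k-1}/2,\sqrt k\,\ell^{k-1}]$ depends only on $k$ and $\ell$, and, with sums over $u$ adjacent to $v$,
\[
(B\xi)_v=\frac{\ell^{k-1}}2\sum_u(\xi_u+\xi_v)\cdot(u-v),\qquad(L\pi)_v=\sum_u(\pi_v-\pi_u).
\]
\end{enumerate}
\end{claim}

\begin{proof}
Suppose $y\in X$ lies at distance $w$ beyond the hyperplane between $X_v$ and an adjacent cube $X_u$. Then $\|y-z_v\|^2-\|y-z_u\|^2=2\ell w$, so $\|y-z_v\|-\|y-z_u\|\ge\ell w/\sqrt k$. Therefore, if $c_v^\theta(y)$ is within $w'$ of the least cost, $y$ is within $\tO(w'+\|\theta\|_\infty)$ of $X_v$. This gives (i).

In (ii), the $d$-th coordinates of $y-x_u$ and $x_v-y$ are at least $\ell/3$, and all their coordinates are at most $\ell$ in absolute value. The inequalities follow, the last from $1-\omega_u\cdot\omega_v=\|\omega_u-\omega_v\|^2/2$. The derivative of $c_u^\theta-c_v^\theta$ in direction $e_d$ is at least $2/(3\sqrt k)$, which gives the volume bound.

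For (iii), discard the points within $\tO(\|\theta\|_\infty)$ of a grid face of codimension two. They have volume $\tO(\|\theta\|_\infty^2)$. By the first paragraph, at any other point only one community or two adjacent ones can be cheapest. Let $y$ lie on the facet between $X_v$ and $X_u$, and put $r=\|y-z_v\|$. At $\theta=0$ the derivative of $c^\theta_v-c^\theta_u$ in direction $u-v$ is $\ell/r$. By Taylor's formula the border over $y$ moves in that direction by
\[
\frac{\xi_v\cdot(y-z_v)-\xi_u\cdot(y-z_u)-r(\pi_v-\pi_u)}{\ell}+\tO(\|\theta\|_\infty^2).
\]
Integrating over the facet gives (iii), with $\sigma=\ell^{-1}\int r\,dy$.
\end{proof}

\paragraph{Revealing the types approximately.} Choose $\rho\in[210k\gamma,420k\gamma]$ with $1/\rho$ an integer. Then $1/N\le\rho=\tO(1/N)$. Divide $X$ into \emph{boxes} of side $\rho$, and let $b_t$ be the centre of the box containing $a_t$. Given all the $b_t$, the types are independent and uniform in their boxes. Let $\mu$ be the measure that spreads mass $1/N$ uniformly over the ball of radius $N^{-2}$ about each $b_t$. For neighbours $u,v$ define the strip
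\[
W_{uv}(\theta)=\{y\in Z_{uv}:\ |c_u^\theta(y)-c_v^\theta(y)|\le4\sqrt k\,\rho\}.
\]

\begin{claim}\label{sample}
For every $\delta>0$ there is $\beta=\beta(k,\delta)>0$ such that, with probability tending to one:
\begin{enumerate}
\item[(i)] for all $\theta$ and all neighbours $u,v$, at most $\delta\log N$ agents have $b_t\in W_{uv}(\theta)$;
\item[(ii)] every ball of radius $N^{-3/5}$ contains $b_t$ for at most six agents;
\item[(iii)] $\mu(S_v(\theta))=|S_v(\theta)|+\tO(N^{-1/2})$ for all $\theta$ and $v$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $\theta'$ be $\theta$ with its coordinates rounded towards zero to multiples of $N^{-2}$.

(i) If $b_t\in W_{uv}(\theta)$, then $a_t$ lies in the set of Claim \ref{geom}(ii) for $\theta'$ and $w=6\sqrt k\,\rho$. That set depends on only $2k+2$ coordinates of $\theta'$, so there are at most $N^{4k+4}$ such sets for each of at most $3^kn$ pairs. The number of agents in one set is binomial, with mean at most $CN\rho\ell^{k-1}\le C_1\beta\log N$, where $C_1$ depends only on $k$. It exceeds $\delta\log N$ with probability at most $(eC_1\beta/\delta)^{\delta\log N}$. For small $\beta$ this is below $N^{-4k-6}$.

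(ii) Cover $X$ by $O(N^{3k/5})$ balls of radius $N^{-3/5}$ and triple their radii. If (ii) fails, one of the enlarged balls contains seven types. This has probability $O(N^{3k/5}N^{7(1-3k/5)})=O(N^{-1/5})$, since $k\ge2$.

(iii) There are at most $N^{2(k+1)n}$ rounded configurations. By Hoeffding's inequality, with probability tending to one, the share of types in every $S_v(\theta')$ is within $nN^{-1/2}\log N$ of its volume. If agent $t$ contributes differently to this share and to $\mu(S_v(\theta))$, then two of the costs $c_u^\theta(b_t)$ are within $2\sqrt k\,\rho$ of the least one. By Claim \ref{geom}(i), $b_t$ then lies in a strip, and by part (i) there are $\tO(1)$ such agents. Finally, Claim \ref{geom}(i) and (ii) give $|S_v(\theta')|=|S_v(\theta)|+\tO(N^{-2})$.
\end{proof}

From now on we condition on box centres that satisfy Claim \ref{sample}. Let $\epsilon=N^{-1/4}$, and let $\Xi$ be the finite set of displacements $\xi$ with all coordinates in $N^{-2}\Z\cap[-\epsilon,\epsilon]$.

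\paragraph{Balancing the taxes.} Let $\mathcal H$ be the space of vectors in $\R^n$ with zero sum. Both $B$ and $L$ take values in $\mathcal H$. The operator $L$ is the Laplacian of the grid. Its least eigenvalue on $\mathcal H$ is that of a path with $q$ vertices, which is at least $4/q^2$. Since $gn^2\sigma\cdot4/q^2\ge2gq^{k-1}\ge2$, the operator $A=gn^2\sigma L-\mathrm{Id}$ on $\mathcal H$ has an inverse of norm at most one. Put $T=gn^2A^{-1}B$. Its norm is $\tO(1)$.

\begin{claim}\label{balance}
For each $\xi\in\Xi$ there are a configuration $\theta(\xi)=(\xi,\pi)$ and a partition $I_\xi$, depending on the types only through the box centres, such that:
\begin{enumerate}
\item[(i)] $\|\pi-T\xi\|_\infty\le N^{-2/5}$, and $s_v=(1+o(1))N/n$ for all $v$;
\item[(ii)] for $v=I_\xi(t)$, the cost $c_v^{\theta(\xi)}(b_t)$ is within $2N^{-2}$ of the least cost at $b_t$;
\item[(iii)] every move from $I_\xi$ raises the mover's true cost by at least $\gamma$, provided that every agent $t$ satisfies
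\begin{equation}\label{good}
c_u^{\theta(\xi)}(a_t)-c_{I_\xi(t)}^{\theta(\xi)}(a_t)\ge7\gamma\qquad\text{for all }u\ne I_\xi(t).
\end{equation}
\end{enumerate}
\end{claim}

\begin{proof}
Let $\Pi=\{\pi\in\mathcal H:\|\pi-T\xi\|_\infty\le N^{-2/5}\}$. For $\pi\in\Pi$ we have $\|(\xi,\pi)\|_\infty=\tO(\epsilon)$, so this is a configuration. The masses $\mu_v=\mu(S_v(\xi,\pi))$ are continuous in $\pi$, because $\mu$ has a density and borders are null sets. Claims \ref{geom}(iii) and \ref{sample}(iii) give $\mu_v=1/n+\tO(\epsilon)$ and
\[
g/\mu_v=gn-gn^2(B\xi-\sigma L\pi)_v+\tO(N^{-1/2}).
\]
So the orthogonal projection of $(g/\mu_v-\pi_v)_v$ on $\mathcal H$ is $A(\pi-T\xi)+\psi(\pi)$, where $\psi$ is continuous and $\tO(N^{-1/2})$. The map $\pi\mapsto T\xi-A^{-1}\psi(\pi)$ sends $\Pi$ into itself. By Brouwer's theorem it has a fixed point. There, $g/\mu_v-\pi_v$ does not depend on $v$.

Splitting each agent's ball among the sets $S_v$ gives a fractional assignment with totals $N\mu_v$. By integrality of network flows, there is a partition $I_\xi$ with $|s_v-N\mu_v|\le1$ that sends each agent to a set meeting her ball. This gives (i) and (ii).

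The true taxes $p_v=gN/s_v$ satisfy $|p_v-g/\mu_v|\le2\gamma$ and $p_v/(s_v+1)\le2\gamma$. So true cost differences are within $4\gamma$ of those under $\theta(\xi)$, and a mover lowers the tax at her destination by at most $2\gamma$. This gives (iii).
\end{proof}

\paragraph{Revealing the exact types.} Let $U_\xi$ be the set of agents whose box centre lies in some strip $W_{uv}(\theta(\xi))$. Let $\alpha<1$ be the volume of a ball of radius $1/(100k)$ in $\R^k$.

\begin{claim}\label{chance}
An agent outside $U_\xi$ satisfies \eqref{good} surely. An agent in $U_\xi$ satisfies it with probability at least $\alpha$.
\end{claim}

\begin{proof}
Let $v=I_\xi(t)$, and omit $\theta(\xi)$ from the notation. If $c_u(b_t)-c_v(b_t)>4\sqrt k\,\rho$, then $c_u-c_v\ge3\sqrt k\,\rho\ge7\gamma$ on the whole box. For every other $u\ne v$, Claims \ref{balance}(ii) and \ref{geom}(i) give $b_t\in W_{uv}$. This proves the first statement.

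Let $y=b_t-(\rho/4)\,\omega_v(b_t)$. For each of those other $u$, convexity of $c_u$ and Claim \ref{geom}(ii) give
\[
c_u(y)-c_v(y)\ge-2N^{-2}+\frac\rho4\big(1-\omega_u(b_t)\cdot\omega_v(b_t)\big)\ge\frac{\rho}{18k}-2N^{-2}.
\]
The ball of radius $\rho/(100k)$ about $y$ lies in the box. On it, $c_u-c_v\ge\rho/(30k)\ge7\gamma$.
\end{proof}

Let $\mathcal E_\xi$ be the event that all agents satisfy \eqref{good}. It remains to show that some $\mathcal E_\xi$ occurs. The agents are independent, so Claim \ref{chance} gives $\Pr(\mathcal E_\xi)>0$ and
\[
\Pr(\mathcal E_\xi\cap\mathcal E_{\xi'})\le\Pr(\mathcal E_\xi)\Pr(\mathcal E_{\xi'})\,\alpha^{-\#(U_\xi\cap U_{\xi'})}.
\]
Let $Y$ be the average of $\mathbf 1_{\mathcal E_\xi}/\Pr(\mathcal E_\xi)$ over $\Xi$. Then $\E Y=1$, and
\begin{equation}\label{second}
\Pr\Big(\bigcup_\xi\mathcal E_\xi\Big)\ge\frac1{\E Y^2}\ge\Big(\E_{\xi,\xi'}\,\alpha^{-\#(U_\xi\cap U_{\xi'})}\Big)^{-1},
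\end{equation}
where $\xi$ and $\xi'$ are independent and uniform on $\Xi$.

\paragraph{Two displacements rarely share an agent.} In the rest of the proof, probabilities refer to a uniform $\xi\in\Xi$. Suppose a smooth function $h$ on $[-\epsilon,\epsilon]^{kn}$ has one partial derivative that is everywhere at least $s$ in absolute value. Conditioning on the other coordinates gives
\begin{equation}\label{anti}
\Pr(|h(\xi)|\le w)\le C(w/s+N^{-2})/\epsilon.
\end{equation}

\begin{claim}\label{one}
For each $b\in Z_{uv}$, $\Pr\big(b\in W_{uv}(\theta(\xi))\big)=\tO(N^{-3/20})$.
\end{claim}

\begin{proof}
Let $\omega_u^0,\omega_v^0$ be the unit vectors from $z_u,z_v$ towards $b$. By Claim \ref{balance}(i), the event implies $\big|\|b-z_u\|-\|b-z_v\|+\Lambda(\xi)\big|\le3N^{-2/5}$, where
\[
\Lambda(\xi)=-\omega_u^0\cdot\xi_u+\omega_v^0\cdot\xi_v+(T\xi)_u-(T\xi)_v.
\]
We show that the tax terms cannot cancel the others. Name the pair so that $v_d=u_d+1$ for some $d$. We construct $\zeta$ with
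\[
B\zeta=0,\qquad\zeta_u=e_d,\qquad\zeta_v=0,\qquad\|\zeta\|_\infty\le1 .
\]

If $u,v$ are adjacent, let $\phi$ be a unit flow around a square of the grid, passing from $u$ to $v$. Such a square exists because $k\ge2$. Otherwise let $\phi=0$. Require
\[
(\zeta_{u'}+\zeta_{v'})\cdot(v'-u')=\phi(u',v')\qquad\text{for all adjacent }u',v'.
\]
This gives $B\zeta=0$, since $\phi$ has zero divergence. The equations split into one recursion for each grid line, involving only the component of $\zeta$ along that line. One value on each line can be chosen freely. Choose it as prescribed by $\zeta_u=e_d$ and $\zeta_v=0$ on the lines through $u$ or $v$, and as zero on the other lines. A line contains both $u$ and $v$ only if they are adjacent, and then the two prescriptions agree with $\phi(u,v)=1$. Each line carries flow on at most one edge, so $\|\zeta\|_\infty\le1$.

Now $T\zeta=0$, and so $|\Lambda(\zeta)|=\omega_u^0\cdot e_d\ge1/(3\sqrt k)$. Hence some coefficient of $\Lambda$ is at least $\kappa/n$ in absolute value. By \eqref{anti} the probability is $\tO(N^{-2/5+1/4})$.
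\end{proof}

For $b,b'\in Z_{uv}$ define
\[
h_{b,b'}(\xi)=\big(\|b-x_u\|-\|b-x_v\|\big)-\big(\|b'-x_u\|-\|b'-x_v\|\big).
\]
If both points lie in $W_{uv}(\theta(\xi))$, then $|h_{b,b'}(\xi)|\le8\sqrt k\,\rho$. This condition does not involve taxes, and it depends only on $\xi_u$ and $\xi_v$.

\begin{claim}\label{two}
If $\|b-b'\|\ge N^{-3/5}$, then $\Pr\big(|h_{b,b'}(\xi)|\le8\sqrt k\,\rho\big)=\tO(N^{-3/20})$.
\end{claim}

\begin{proof}
Let $w=\|b-b'\|$ and $\tau=(b-b')/w$. Let $\Delta$ be the distance from $z_u$ to the line through $b$ and $b'$, and put $\kappa_0=1/(144k)$. Claim \ref{geom}(ii) applies along the whole segment $[b',b]$.

Suppose $\Delta\le\kappa_0\ell$. Along the segment, the sine of the angle between $\tau$ and $\omega_u$ is at most $4\kappa_0$. After exchanging $b$ and $b'$ if necessary, $\|\tau-\omega_u\|\le8\kappa_0$ there. Hence $\tau\cdot(\omega_u-\omega_v)\ge2/(9k)-16\kappa_0=1/(9k)$. Integrating gives $|h_{b,b'}|\ge w/(9k)>8\sqrt k\,\rho$, so the probability is zero.

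Suppose $\Delta>\kappa_0\ell$. The gradient of $h_{b,b'}$ in $\xi_u$ is $\omega_u(b')-\omega_u(b)$. At $\xi_u=0$ its length is at least the sine of the angle $bz_ub'$, which is at least $w\Delta/(k\ell^2)\ge\kappa w/\ell$. Over $[-\epsilon,\epsilon]^k$ this gradient changes by at most $Cw\epsilon/\ell^2=o(w/\ell)$, because the third derivatives of the norm are $O(\ell^{-2})$ at distance $\ell/3$ or more from the origin. So one partial derivative is everywhere at least $\kappa w$ in absolute value. By \eqref{anti} the probability is $\tO(N^{-1+3/5+1/4})$.
\end{proof}

\paragraph{Completing the second moment.} Fix $\xi'$, and put $U=U_{\xi'}$ and $J=\#(U\cap U_\xi)$. By Claim \ref{sample}(i), $\#U=\tO(1)$. Claim \ref{one} therefore gives
\begin{equation}\label{rare}
\Pr(J>0)\le N^{-1/8}.
\end{equation}

Each zone meets at most $9^k$ zones, so it holds the box centres of at most $9^k\delta\log N$ agents of $U$. Call a pair of neighbours $uv$ \emph{bad} if two of these centres $b,b'\in Z_{uv}$ satisfy $\|b-b'\|\ge N^{-3/5}$ and $|h_{b,b'}(\xi)|\le8\sqrt k\,\rho$. This event depends only on $\xi_u$ and $\xi_v$. By Claim \ref{two} it has probability at most $N^{-1/8}$. If $uv$ is not bad, Claim \ref{sample}(ii) shows that at most six agents of $U$ have their centres in $W_{uv}(\theta(\xi))$. Consequently,
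\[
\alpha^{-2J}\le\alpha^{-12\cdot3^kn}\prod_{uv}Y_{uv},\qquad
Y_{uv}=\begin{cases}\alpha^{-2\cdot9^k\delta\log N}&\text{if $uv$ is bad,}\\1&\text{otherwise.}\end{cases}
\]

The pairs of neighbours can be divided into $\chi=2\cdot3^k$ matchings. Within a matching the $Y_{uv}$ are independent. Fix $\delta$ so that $2\chi9^k\delta\log(1/\alpha)\le1/8$. This choice depends only on $k$, and it gives $\E Y_{uv}^\chi\le2$. H\"older's inequality across the matchings yields
\[
\E\,\alpha^{-2J}\le\alpha^{-12\cdot3^kn}\prod_{uv}\big(\E Y_{uv}^\chi\big)^{1/\chi}\le C^n=N^{o(1)},
\]
since $n=o(\log N)$. By \eqref{rare} and the Cauchy--Schwarz inequality,
\[
\E\,\alpha^{-J}\le1+\big(\Pr(J>0)\,\E\,\alpha^{-2J}\big)^{1/2}\le1+N^{-1/16+o(1)},
\]
uniformly in $\xi'$ and in the box centres. By \eqref{second}, some $\mathcal E_\xi$ occurs with probability tending to one. For that $\xi$, Claim \ref{balance} shows that $I_\xi$ is the required equilibrium for the locations $z_v+\xi_v$. \qed

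\subsection*{Proof of Theorem \ref{both}}

(a) If $N\le M$, apply Theorem \ref{upper}. Otherwise, fix $n\ge2$ providers with locations $x$. By \eqref{nash} and \eqref{basic}, if $p\in Q_I^*$ for some $I$, then $\mathcal E(x,p)$ occurs. The set $\Omega$ does not depend on the population. Take expectations in \eqref{count} and use Claims \ref{vol} and \ref{moat}. These providers form the active set of a Nash equilibrium with probability at most
\[
(gn)^{-n}\int_\Omega\Pr(\mathcal E(x,p))\,dp\le2(C/R)^{n-1}e^{-\kappa nR}.
\]
For $R\ge C'\log M$ this is at most $M^{-2n}$. There are at most $M^n$ sets of $n$ providers, and $\sum_{n\ge2}M^{-n}\le1/M$.

(b) Divide $X$ into $N^{2k}$ cubes of side $N^{-2}$, and put at least $N^3$ providers at each centre. Every centre has a provider with fixed cost at most $g(1+N^{-2})$, except with probability $N^{2k}e^{-N}$. Take the equilibrium of Theorem \ref{lower}, and replace each of its providers by such a provider at the nearest centre. Costs in active communities, before or after a move, change by $\tO(N^{-2})=o(gn^2/N)$. An inactive provider would charge at least $gN$, which is more than any agent pays. So the partition remains a Nash equilibrium. \qed

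\subsection*{Proof of Theorem \ref{approx}}

(a) For positive integers $s_1,\dots,s_n$ with sum $N$, let $W(s)$ be the least total distance over partitions with these headcounts. Choose $s$ to maximize
\[
W(s)+gN\sum_i\Big(1+\frac12+\dots+\frac1{s_i}\Big),
\]
and take a partition that attains $W(s)$. By linear programming duality there is $\pi\in\R^n$ such that each agent's provider minimizes $\|a_t-x_j\|+\pi_j$. It follows that $|\pi_i-\pi_j|\le\sqrt k$, and that $W(s')+\pi\cdot s'\ge W(s)+\pi\cdot s$ for all headcounts $s'$. Transfer one unit from $s_i$ to $s_j$. Maximality of $s$ gives
\begin{equation}\label{dual}
\pi_i-\pi_j\le\frac{gN}{s_i}-\frac{gN}{s_j+1}\qquad\text{whenever $s_i\ge2$ and $j\neq i$.}
\end{equation}

Taking $i$ to be a largest community yields $gN/(s_j+1)\le gn+\sqrt k\le2gn$. So for every $j$ we have $s_j+1\ge N/(2n)\ge3$ and $s_j\ge N/(3n)$. In particular \eqref{dual} holds for all $i\ne j$. An agent who moves from $j$ to $i$ saves at most
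\[
\pi_i-\pi_j+\frac{gN}{s_j}-\frac{gN}{s_i+1}\le\frac{gN}{s_i(s_i+1)}+\frac{gN}{s_j(s_j+1)}\le\frac{12gn^2}N.
\]

(b) Suppose all providers are active and the regret is at most $\varepsilon=gn^2/(64N)\le gn/64$. Then $p_i\le p_j+\sqrt k+\varepsilon$ for all $i,j$. The smallest community has tax at least $gn$, so every $p_j\ge gn/2$. This gives $r_j=p_j^2/(16gN)\ge\varepsilon$. By the last inequality in \eqref{basic}, the partition satisfies \eqref{weak}. The proof of Theorem \ref{upper} excludes this with probability at least $1-1/N$. \qed

\end{document}
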